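\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem{definition}
\declaretheorem{assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Sh}{\mathrm{Sh}^{\leq p}_{\beta}(\M)}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\last}{\operatorname{last}}

\title{Probabilistic Shielding through Stopping Times:\\
A Short Proof of the Optimality Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic shield of Hamel-De le Court, Belardinelli and Goodall keeps the
probability that a learning agent reaches an unsafe state at or below a threshold
$p$. It is built from an upper approximation $\beta$ of the least achievable such
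probabilities. Their main theorem says that the shield has a memoryless deterministic
optimal policy, that this policy solves the constrained problem when $\beta$ is
exact, and that, under Slater's condition, its reward approaches the constrained
optimum as $\beta$ becomes exact. We give a short, self-contained proof of all three
statements. It identifies the problem that the shield solves for an arbitrary
$\beta$: maximise the reward subject to $\E[\beta(s_\tau)]\leq p$ for every bounded
stopping time $\tau$. The error in $\beta$ enters this constraint only once, so it
never has to be tracked along a path.
\end{abstract}

\section{Introduction}

A shield protects a Reinforcement Learning (RL) agent by limiting its choices. One
then has to prove that the remaining choices are safe, and that they still include a
good one. Hamel-De le Court, Belardinelli and Goodall~\cite{HBG} address both
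questions for a finite Markov Decision Process (MDP) in which unsafe states may be
reached with probability at most $p$. Their shield is a second MDP, with a continuum
of states and actions, built from an upper approximation $\beta$ of the least risk
achievable from each state.

The main theorem of~\cite{HBG}, Theorem~2 both there and here, has three parts, and
each is given its own argument. Existence of an optimal policy is quoted from the
theory of semicontinuous control on Borel spaces~\cite{BS}. Optimality for exact
$\beta$ is obtained by translating every safe policy into a policy of the shield.
Convergence, by far the longest part, perturbs an optimal policy twice, and uses four
auxiliary sequences and a case analysis to check that the shield admits the result.

\paragraph{Contributions.}
We attach to each policy one number, its \emph{stopping risk}
$\sup_\tau\E[\beta(s_\tau)]$, and prove three facts about it.
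\begin{enumerate}
\item It is at least the true risk, and exceeds it by at most the error in $\beta$.
\item It is at most $p$ for every policy of the shield.
\item A policy of maximal reward under a bound on the stopping risk exists, and its
first step gives an optimal action of the shield.
\end{enumerate}
The safety guarantee and the first two parts of the theorem follow at once. The third
part takes one coin toss, and comes with a linear rate. The proof needs no Bellman
fixed point, semicontinuity or selection theorem on the shield, and never constructs
a history-dependent policy of the shield. Beyond elementary probability, it uses that
a countable product of simplices is compact, and that an affine function on a
polytope is maximal at a vertex.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:shield} presents the
problem, the stopping risk, the shield and its guarantees. The appendix contains all
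the proofs.

\subsection{Related Work}

\paragraph{Shielding.}
Shields for RL go back to~\cite{Alshiekh}, with a probabilistic variant
in~\cite{Jansen}. The shield studied here and its qualitative guarantees are due
to~\cite{HBG}. A model-free version for discounted costs is given in~\cite{ProSh},
with optimality for deterministic environments. Shields that see only the history and
the proposed distribution over actions cannot in general be safe while allowing all
safe policies~\cite{Heck}.

The closest later work is~\cite{Robust}, on robust MDPs. Its Theorem~2 already has
the rate in~\eqref{eq:rate} below, with $2\max|R|$ in place of the range of the
rewards, so we claim no novelty for that rate. The shield there allows randomised
choices of an action and a vector of budgets, and the theorem matches each safe
policy with a history-dependent policy compliant with it. It does not assert that a
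memoryless deterministic optimum exists, and does not concern the vertex actions
of~\cite{HBG}. A proof of Theorem~\ref{thm:opt} along that route needs these two
points in addition to the matching. Here a single argument settles both and makes the
matching unnecessary. This comparison rests on the main text of~\cite{Robust}; we
have not consulted its appendix.

\paragraph{State augmentation techniques.}
Making the threshold of a constraint a state variable, and letting the controller
divide it among the successor states, is an established form of dynamic
programming~\cite{PM,CB,CF}. Related constructions appear in continuous
time~\cite{BN} and in RL~\cite{Carrara}. We use this idea, together with the usual
iteration of a one-step inequality for discounted rewards~\cite{Blackwell}. For exact
$\beta$, the levels we assign to the successors are their conditional risks, as
in~\cite{HBG}.

\paragraph{Optimal stopping and randomisation.}
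The stopping risk is suggested by Snell's description of the least supermartingale
above a given process~\cite{Snell}, although we do not need his theorem. The safety
proof is the standard proof of Ville's inequality~\cite{Ville}, and
Lemma~\ref{lem:avg} is the conditioning argument of Kuhn's theorem~\cite{Kuhn}.
Mixing with a strictly feasible policy is the customary use of Slater's condition
(see~\cite{Altman}). Our contribution is to describe the value of the shield by a
stopping constraint, and to derive the whole theorem from that description.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov Decision Processes.}
Throughout, $\M$ is an MDP with a finite state set $S$, an initial state $\sinit$,
finite nonempty action sets $A(s)$, transition probabilities $P(s,a,t)$, and rewards
$R(s)\in[r_{\min},r_{\max}]$. Some states are \emph{unsafe}. We write $\chi^s$ for the
simplex of distributions on $A(s)$, and $P(s,x,t)=\sum_a x_aP(s,a,t)$ for
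$x\in\chi^s$. A \emph{policy} chooses a distribution over actions as a function of
the states and actions seen so far. It is \emph{memoryless} if it looks only at the
current state, and \emph{deterministic} if it always picks a single action.

A \emph{history} is a nonempty finite word $h$ over $S$, and $\last(h)$ is its last
letter. The policies that start in $s$ and ignore past actions form the set
\[
\Sigma_s=\prod_{h\text{ starting with }s}\chi^{\last(h)} .
\]
Under $\sigma\in\Sigma_s$, the probability that the random sequence of states
$s_0s_1\cdots$ begins with a given history is determined by
\begin{equation}\label{eq:law}
\Pr\nolimits_\sigma(s)=1,\qquad
\Pr\nolimits_\sigma(ht)=\Pr\nolimits_\sigma(h)\,P(\last(h),\sigma(h),t).
\end{equation}
If $h$ starts with $s$ and ends with $t$, the \emph{continuation}
$\sigma^h\in\Sigma_t$ is defined by $\sigma^h(tw)=\sigma(hw)$. By~\eqref{eq:law},
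conditionally on $h$, the states from the end of $h$ onwards have the law given by
$\sigma^h$.

\begin{restatable}[Averaging]{lemma}{averaging}\label{lem:avg}
Let $s_0=s,s_1,\ldots$ be random states adapted to a filtration $(\F_n)$. Suppose
that $\Pr(s_{n+1}=t\mid\F_n)=P(s_n,x_n,t)$ for all $n$ and $t$, where
$x_n\in\chi^{s_n}$ is $\F_n$-measurable. Then some $\sigma\in\Sigma_s$ generates the
law of $s_0s_1\cdots$.
\end{restatable}

The lemma applies to any policy of $\M$, with $\F_n$ generated by the path up to
$s_n$. All the quantities below depend only on the law of the states, so we may take
the policies of $\M$ from $s$ to be the elements of $\Sigma_s$. Adding an initial
coin toss to $\F_n$ shows that a convex combination of the laws of two such policies
is again the law of a policy.

\paragraph{Reward and Risk.}
Fix a discount factor $0<\gamma<1$. The \emph{reward} and the \emph{risk} of a policy
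are
\[
J(\sigma)=\E_\sigma\Big[\sum_{n\geq0}\gamma^nR(s_n)\Big],\qquad
\rho(\sigma)=\Pr\nolimits_\sigma(\text{some $s_n$ is unsafe}).
\]

\paragraph{Stopping Times.}
A \emph{bounded stopping time} is a map $\tau:S^{\mathbb N}\to\{0,\ldots,N\}$, for
some $N$, such that the event $\{\tau=n\}$ depends only on $s_0\cdots s_n$.

\section{Probabilistic Shielding}\label{sec:shield}

\subsection{Problem Statement}

Fix $p\in[0,1]$, and call a policy $\sigma$ from $\sinit$ \emph{safe} if
$\rho(\sigma)\leq p$.

\begin{definition}[Reachability-Constrained Optimization Problem~\cite{HBG}]
A solution to RCOP is a safe policy whose reward is at least that of every safe
policy.
\end{definition}

\subsection{Method Overview}

Let $\beta_\M(s)=\inf_{\sigma\in\Sigma_s}\rho(\sigma)$ be the least risk from $s$.
The shield is built from an approximation of $\beta_\M$ of the following kind.

\begin{definition}[Inductive upper bound~\cite{HBG}]
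Let $\epsilon\geq0$. A map $\beta:S\to[0,1]$ is an \emph{inductive $\epsilon$-upper
bound} if $\beta_\M\leq\beta\leq\beta_\M+\epsilon$ and each state $s$ has an action
$a_s$ with $\sum_tP(s,a_s,t)\beta(t)\leq\beta(s)$.
\end{definition}

From now on $\beta$ is such a bound. Imagine an observer who watches the states, may
interrupt the run once, and then charges the agent $\beta$ of the current state. We
measure a policy by the expected charge that this observer can impose.

\begin{definition}[Stopping risk]
The \emph{stopping risk} of a policy $\sigma$ is
\[
\rho_\beta(\sigma)=\sup_\tau\E_\sigma[\beta(s_\tau)],
\]
where $\tau$ ranges over the bounded stopping times.
\end{definition}

\begin{restatable}[Comparison of risks]{lemma}{comparison}\label{lem:risk}
Every policy $\sigma$ satisfies
$\rho(\sigma)\leq\rho_\beta(\sigma)\leq\rho(\sigma)+\epsilon$. Moreover, $\beta_\M$ is
itself an inductive $0$-upper bound, so that $\rho_{\beta_\M}=\rho$.
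\end{restatable}

We will see that the shield solves RCOP exactly, with $\rho_\beta$ in place of
$\rho$. Lemma~\ref{lem:risk} then accounts for the whole effect of the approximation.

\subsection{The Shield: Safety and Optimality Guarantees}

Assume that $\beta(\sinit)\leq p$. A state of the shield carries a \emph{safety
level} $q$. An action announces a level $\alpha(t)$ for every possible successor $t$,
and the expected next level may not exceed $q$. Formally, let
$X=\prod_{t\in S}[\beta(t),1]$. For $\alpha\in X$, let $V^{s,q}_\alpha$ be the set of
vertices of the possibly empty polytope
\[
C^{s,q}_\alpha=\Big\{x\in\chi^s:\sum_tP(s,x,t)\,\alpha(t)\leq q\Big\}.
\]

\begin{definition}[The Shield~\cite{HBG}]
The MDP $\Sh$ has state set $S'=\{(s,q):s\in S,\ \beta(s)\leq q\leq1\}$ and initial
state $(\sinit,p)$. The state $(s,q)$ has reward $R(s)$, and is unsafe when $s$ is.
Its actions are the pairs $(\alpha,v)$ with $\alpha\in X$ and $v\in V^{s,q}_\alpha$.
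Such an action leads to $(t,\alpha(t))$ with probability $P(s,v,t)$.
\end{definition}

Every state $(s,q)$ has the \emph{default action} $(\beta,\delta_{a_s})$, since the
point mass $\delta_{a_s}$ is a vertex of $\chi^s$ lying in $C^{s,q}_\beta$. Randomised
policies of the shield are understood to be measurable, so that they define a law on
paths. Deterministic policies need no such condition, because they reach only
finitely many states at each time.

Let $\pi$ be a policy of the shield, started in $(s,q)$; unless stated otherwise,
this is $(\sinit,p)$. Write $(s_n,q_n)$ and $(\alpha_n,v_n)$ for the state and the
action at time $n$, and let $\F_n$ be generated by the path up to and including that
action. The definition of the shield gives
\begin{equation}\label{eq:step}
\Pr(s_{n+1}=t\mid\F_n)=P(s_n,v_n,t),\qquad
\E[q_{n+1}\mid\F_n]\leq q_n,\qquad \beta(s_n)\leq q_n .
\end{equation}
We define $J(\pi)$, $\rho(\pi)$ and $\rho_\beta(\pi)$ from the law of $s_0s_1\cdots$.
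By Lemma~\ref{lem:avg} and its proof, the policy $\widehat\pi\in\Sigma_s$ given by
$\widehat\pi(h)=\E[v_n\mid s_0\cdots s_n=h]$ generates the same law, and hence has
the same three values. For deterministic memoryless $\pi$, the history determines
$q_n$ and $v_n$. In that case $\widehat\pi$ keeps the level in memory and plays
$v_n$, which is the definition used in~\cite{HBG}.

\begin{restatable}[Safety]{theorem}{safety}\label{thm:safe}
Every policy $\pi$ of $\Sh$, started in any $(s,q)\in S'$, satisfies
$\rho(\pi)\leq\rho_\beta(\pi)\leq q$.
\end{restatable}

\begin{corollary}\label{cor:safe}
For every policy $\pi$ of $\Sh$ started in $(\sinit,p)$, the policy $\widehat\pi$ of
$\M$ is safe.
\end{corollary}

\begin{assumption}[Slater's condition]\label{ass:slater}
Some policy from $\sinit$ has risk strictly less than $p$. Equivalently,
$\beta_\M(\sinit)<p$.
\end{assumption}

The next statement is Theorem~2 of~\cite{HBG}, with the formula~\eqref{eq:value} and
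the rate~\eqref{eq:rate} added.

\begin{restatable}[Optimality]{theorem}{optimality}\label{thm:opt}
Let $\epsilon\geq0$, and let $\beta$ be an inductive $\epsilon$-upper bound with
$\beta(\sinit)\leq p$.
\begin{enumerate}
\item Some memoryless deterministic policy $\pi^\star_\beta$ is optimal among all
policies of $\Sh$. Its reward is
\begin{equation}\label{eq:value}
J(\pi^\star_\beta)=\max\{J(\sigma):\sigma\in\Sigma_{\sinit},\
\rho_\beta(\sigma)\leq p\}.
\end{equation}
\item For the exact bound $\beta_\M$, the policy $\widehat{\pi^\star_{\beta_\M}}$
solves RCOP.
\item Under Assumption~\ref{ass:slater},
\begin{equation}\label{eq:rate}
0\leq J\big(\widehat{\pi^\star_{\beta_\M}}\big)-J\big(\widehat{\pi^\star_\beta}\big)
\leq\frac{\epsilon}{\epsilon+p-\beta(\sinit)}\cdot\frac{r_{\max}-r_{\min}}{1-\gamma},
\end{equation}
and $J\big(\widehat{\pi^\star_\beta}\big)$ tends to
$J\big(\widehat{\pi^\star_{\beta_\M}}\big)$ as $\|\beta-\beta_\M\|_\infty\to0$ over
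the inductive upper bounds.
\end{enumerate}
\end{restatable}

\paragraph{Discussion.}
The policy $\pi^\star_\beta$ constructed in the appendix is optimal from every state
of the shield. If policies are required to be Borel, keep it on the countably many
states that it can reach from $(\sinit,p)$, and play the default action elsewhere.
This leaves its law, and hence Theorem~\ref{thm:opt}, unchanged. Properties 2 and 3
hold whichever optimal policies are chosen.

The direct proof of Property 1 also avoids a difficulty. For bounded rewards, the
semicontinuous model of~\cite{BS} asks for a closed set of admissible state-action
pairs, which the shield need not have. Suppose that $s$ has two actions, leading
surely to $t_1$ and to $t_2$, and that $\beta=0$. Take $q=\frac12$,
$\alpha(t_1)=\frac12-\eta$ and $\alpha(t_2)=\frac12+\eta$. Then $(\frac12,\frac12)$
is a vertex of $C^{s,q}_\alpha$ for $0<\eta\leq\frac12$, but not for $\eta=0$. Our
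proof uses compactness only for the policies of the finite MDP, and passes to a
vertex afterwards.

\section{Conclusion}

The shield of~\cite{HBG} maximises the reward under a bound on the stopping risk, and
the stopping risk lies within $\epsilon$ above the true risk. Its safety, its
optimality for exact $\beta$, and its convergence all follow from this description by
elementary arguments.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:avg} and~\ref{lem:risk}}

\averaging*
\begin{proof}
For a history $h$ of positive probability, put
$\sigma(h)=\E[x_n\mid s_0\cdots s_n=h]\in\chi^{\last(h)}$. Define $\sigma$ arbitrarily
on the other histories. Since $P(s,x,t)$ is linear in $x$,
\[
\Pr(s_{n+1}=t\mid s_0\cdots s_n=h)=P(\last(h),\sigma(h),t).
\]
The probabilities of the histories therefore satisfy~\eqref{eq:law}.
\end{proof}

\comparison*
\begin{proof}
Let $T$ be the first time at which the state is unsafe. On unsafe states
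$\beta=\beta_\M=1$, so stopping at $\min(T,N)$ gives
$\rho_\beta(\sigma)\geq\Pr_\sigma(T\leq N)$. Letting $N\to\infty$ proves the first
inequality.

Now let $\tau$ be a bounded stopping time. Conditionally on $s_0\cdots s_\tau=h$, an
unsafe state is visited with probability at least
$\rho(\sigma^h)\geq\beta_\M(\last(h))$. Hence
\[
\rho(\sigma)\geq\E_\sigma[\beta_\M(s_\tau)]\geq\E_\sigma[\beta(s_\tau)]-\epsilon,
\]
which proves the second inequality. With $\tau=1$, the left half of this display
gives $\rho(\sigma)\geq\min_a\sum_tP(s,a,t)\beta_\M(t)$ for every $\sigma\in\Sigma_s$.
Taking the infimum over $\sigma$ shows that $\beta_\M$ is inductive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

\safety*
\begin{proof}
Let $\tau\leq N$ be a stopping time. Since $\{\tau>n\}\in\F_n$, \eqref{eq:step} gives
\[
\E[\beta(s_\tau)]\leq\E[q_\tau]
=q+\sum_{n<N}\E\big[\mathbf 1_{\{\tau>n\}}(q_{n+1}-q_n)\big]\leq q .
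\]
Thus $\rho_\beta(\pi)\leq q$. Lemma~\ref{lem:risk}, applied to $\widehat\pi$, gives
$\rho(\pi)\leq\rho_\beta(\pi)$.
\end{proof}

Corollary~\ref{cor:safe} follows because $\rho(\widehat\pi)=\rho(\pi)$.

\subsection{Proof of Theorem~\ref{thm:opt}}

\optimality*
\begin{proof}
\emph{Property 1.} For $(s,q)\in S'$, let
\[
K(s,q)=\{\sigma\in\Sigma_s:\rho_\beta(\sigma)\leq q\},\qquad
W(s,q)=\sup_{\sigma\in K(s,q)}J(\sigma).
\]
By Theorem~\ref{thm:safe}, every policy $\pi$ of the shield started in $(s,q)$ has
$\widehat\pi\in K(s,q)$. So $K(s,q)$ is nonempty, and $J(\pi)\leq W(s,q)$ for every
such $\pi$.

The supremum is attained. Indeed, $\Sigma_s$ is a countable product of simplices,
hence compact. By~\eqref{eq:law}, each $\E_\sigma[\beta(s_\tau)]$ is a polynomial in
finitely many coordinates of $\sigma$, and $J$ is a uniform limit of such polynomials.
Thus $K(s,q)$ is an intersection of closed sets, and $J$ is continuous.

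Fix $(s,q)$ and a maximiser $\sigma\in K(s,q)$, and put
\[
x=\sigma(s),\qquad \alpha(t)=\rho_\beta(\sigma^{st})\quad(t\in S).
\]
Stopping at time $0$ shows that $\alpha(t)\geq\beta(t)$, and $\alpha(t)\leq1$ because
$\beta\leq1$. Hence $\alpha\in X$. Given bounded stopping times $(\tau_t)_{t\in S}$,
the rule ``take one step, then apply $\tau_{s_1}$ to $s_1s_2\cdots$'' is a bounded
stopping time, so
\[
\sum_tP(s,x,t)\,\E_{\sigma^{st}}[\beta(s_{\tau_t})]\leq\rho_\beta(\sigma)\leq q .
\]
Taking the supremum over each $\tau_t$ gives $x\in C^{s,q}_\alpha$. Moreover,
$\sigma^{st}\in K(t,\alpha(t))$ by the choice of $\alpha$, and so
\begin{equation}\label{eq:onestep}
W(s,q)=R(s)+\gamma\sum_tP(s,x,t)\,J(\sigma^{st})
\leq R(s)+\gamma\sum_tP(s,x,t)\,W(t,\alpha(t)).
\end{equation}
With $\alpha$ held fixed, the last expression is affine in $x$. It therefore does not
decrease when $x$ is replaced by a suitable vertex $v$ of $C^{s,q}_\alpha$. Define
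$\pi^\star_\beta(s,q)=(\alpha,v)$.

This is a memoryless deterministic policy of the shield. Starting it in $(s,q)$ and
applying the bound~\eqref{eq:onestep}, with $v$ in its last expression, $N$ times
gives
\[
W(s,q)\leq\E_{\pi^\star_\beta}\Big[\sum_{n<N}\gamma^nR(s_n)+\gamma^NW(s_N,q_N)\Big],
\]
where the expectation is a finite sum. Since $|W|\leq\max|R|/(1-\gamma)$, letting
$N\to\infty$ shows that $\pi^\star_\beta$ earns at least $W(s,q)$. No policy of the
shield earns more, so $\pi^\star_\beta$ is optimal. The case $(s,q)=(\sinit,p)$
is~\eqref{eq:value}.

\medskip
\emph{Property 2.} By Lemma~\ref{lem:risk}, Property 1 applies to $\beta_\M$, and
$\rho_{\beta_\M}=\rho$. The right-hand side of~\eqref{eq:value} is then the largest
reward of a safe policy. The policy $\sigma^\star=\widehat{\pi^\star_{\beta_\M}}$ has
this reward, and it is safe by Corollary~\ref{cor:safe}.

\medskip
\emph{Property 3.} The lower bound in~\eqref{eq:rate} holds because
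$\widehat{\pi^\star_\beta}$ is safe and $\sigma^\star$ solves RCOP. For the upper
bound, let
\[
\lambda=\frac{\epsilon}{\epsilon+p-\beta(\sinit)} .
\]
The denominator is at least $p-\beta_\M(\sinit)>0$, and $\lambda\leq1$ because
$\beta(\sinit)\leq p$. Pick any $\sigma_0\in K(\sinit,\beta(\sinit))$. Toss a coin
once, and follow $\sigma_0$ with probability $\lambda$ and $\sigma^\star$ otherwise.
By Lemma~\ref{lem:avg}, some $\sigma\in\Sigma_{\sinit}$ generates the resulting law.
Lemma~\ref{lem:risk} gives $\rho_\beta(\sigma^\star)\leq p+\epsilon$, so for every
bounded stopping time $\tau$,
\[
\E_\sigma[\beta(s_\tau)]\leq\lambda\,\beta(\sinit)+(1-\lambda)(p+\epsilon)=p .
\]
Thus $\rho_\beta(\sigma)\leq p$, and~\eqref{eq:value} yields
\[
J\big(\widehat{\pi^\star_\beta}\big)\geq J(\sigma)
=\lambda J(\sigma_0)+(1-\lambda)J(\sigma^\star)
\geq J(\sigma^\star)-\lambda\,\frac{r_{\max}-r_{\min}}{1-\gamma}.
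\]
This proves~\eqref{eq:rate}. Finally, let $\beta$ be any inductive upper bound and
take $\epsilon=\|\beta-\beta_\M\|_\infty$. Once $\epsilon\leq p-\beta_\M(\sinit)$, we
have $\beta(\sinit)\leq p$, so the shield is defined and~\eqref{eq:rate} applies. The
convergence follows from $\lambda\leq\epsilon/(p-\beta_\M(\sinit))$.
\end{proof}

\end{document}
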